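# Dimension thresholds for gradient-based variable selection with the inverse probability weighted support vector hazards machine

Claude

*Autonomous unpublished manuscript*

**Abstract** This study asks for which numbers of predictors $p$ the support vector hazards machine with the inverse probability weight of Jeong, Kang and Yang (2024) can select variables from $n$ observations. We assume that a positive fraction of subjects reach the end of the study and that failures form a nonvanishing share of the exits at every earlier time. The main design has a fixed set of bounded informative predictors and independent Gaussian noise predictors. With the linear kernel, if no score in the informative predictors orders the times perfectly, the fit is exactly zero for every penalty until of order $n$ noise predictors have been added. It first becomes nonzero, on average, $(2+o(1))\log n$ predictors before the Cox estimator ceases to exist. A second threshold appears for a fixed penalty and the linear or Gaussian kernel scaled by $p$. Under a monotonicity condition, the informative predictors have the largest gradients when $n\log^2n\ll p\ll n^2/\log n$. When $p\gg n^2/\log n$, none of them is among the $n$ largest, whatever their fixed effect sizes.

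**Keywords** Counting process · Inverse probability weight · Phase transition · Statistical dimension · Variable selection

## 1 Introduction

The support vector hazards machine (SVHM) of Wang et al. (2016) learns a risk score by separating, at each failure time, the subject who fails from those still at risk. Each of these classification problems has a single positive case, so the classes must be weighted. The original weight gives the two classes equal mass. Jeong et al. (2024) added a variable selection rule based on the partial derivatives of the fitted score. They also introduced a second weight for the SVHM, adapted from Yang et al. (2021), under which the failure receives the inverse of the estimated probability of being uncensored and every other subject receives one. Their numerical study uses both weights, but the population risk in their theory corresponds to the first.

The second weight does not grow with the risk set, and imbalance is known to make hinge loss methods degenerate. Rifkin et al. (1999) characterized the data for which a binary support vector machine is zero. Adam et al. (2020) found the same behavior in methods that compare positive cases with the highest negative scores, and Chang et al. (2026) gave an imbalance condition for slope consistency in fixed dimension. These results concern one classification problem. In the SVHM the subject who fails was a negative case in all earlier problems, and the two roles almost cancel. A different kind of degeneracy occurs in the model of Cox (1972). For Gaussian covariates, Zhang et al. (2022) showed that its estimator ceases to exist when $p/n$ is large enough, as Candès and Sur (2020) had shown for logistic regression.

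This study aims to determine when the second weight produces a gradient that can be used for selection. There are three contributions, each under the censoring condition (A1) below.

First, on a cube of fixed dimension with predictor densities bounded below, the fit with a fixed Gaussian kernel vanishes faster than every power of $n$, unless the penalty does so too.

Second, with the linear kernel, bounded informative predictors that cannot order the times perfectly, and Gaussian noise predictors, the machine becomes nonzero just before the Cox estimator ceases to exist. Both events require of order $n$ predictors, yet their mean distance is $(2+o(1))\log n$. The constant depends on neither the signal nor the censoring law. This scale is finer than the $\sqrt n$ resolution of the general phase transition theorem of Amelunxen et al. (2014).

Third, for a fixed penalty and kernels scaled by $p$, adding many more noise predictors makes the selection correct under a monotonicity condition. Adding still more makes it entirely wrong, and the change occurs at the order $n^2/\log n$.

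Section 2 describes the method and states the results, and Section 3 discusses their implications and limits. The Appendix contains the proofs.

## 2 Methodology

### 2.1 Support vector hazards machine

Let $(X_i,T_i,\Delta_i)$, $i=1,\dots,n$, be independent copies of $(X,T,\Delta)$, which consists of the predictors in $\mathbb R^p$, the observed time and the failure indicator. Follow-up ends at $\tau$, and subjects with $T=\tau$ are called survivors. We label the $q$ failures $1,\dots,q$ in increasing order of time, and write $i\prec k$ when $i\le q$ and $T_i<T_k$. The inverse probability weight of failure $i$ is

$$
w_i=\exp\Big\{\sum_{k:\,\Delta_k=0,\;T_k<T_i}\frac1{\#\{l:T_l\ge T_k\}}\Big\}.
$$

For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H$ and a penalty $\lambda>0$, the score $\widehat f$ is obtained by minimizing

$$
\frac12\|f\|_{\mathcal H}^2+\frac1\lambda\sum_{i=1}^q\Big\{w_i[1-\mu_i-f(X_i)]_++\sum_{k:\,i\prec k}[1+\mu_i+f(X_k)]_+\Big\}\tag{1}
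$$

over $f\in\mathcal H$ and the intercepts $\mu_i$. This is Model (2) of Jeong et al. (2024). The solution has the form $\widehat f=\lambda^{-1}\sum_ia_iK(X_i,\cdot)$, where $a$ is described in Lemma 1.

### 2.2 Gradient-based variable selection

The importance of predictor $j$ is measured by

$$
\|\partial_j\widehat f\|_n^2=\frac1n\sum_{l=1}^n\{\partial_j\widehat f(X_l)\}^2 .
$$

Let $\widehat{\mathcal M}(\gamma)$ be the set of the $\gamma$ predictors with the largest values. Jeong et al. (2024) suggest $\gamma=n-1$ or $[n/\log n]$. Their theory instead thresholds these values at a level that decays polynomially in $n$.

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $x_n\ll y_n$ for $x_n/y_n\to0$.

### 2.3 Properties of the inverse probability weighted machine

The results use the following conditions.

**(A1)** The law of $(T,\Delta)$ is fixed, $T\le\tau$, $T$ has no atom below $\tau$, and $0<P(T=\tau)<1$. Survivors are censored, and $P(\Delta=1\mid T=t)\ge\pi_0>0$ for $t<\tau$.

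**(A2)** $X=(U,Z)$, where $U\in\mathbb R^s$, $s\ge1$, $|U|\le R$, and the law of $(U,T,\Delta)$ is fixed. The $d=p-s$ coordinates of $Z$ are independent $N(0,1)$ variables, independent of $(U,T,\Delta)$. We put $\mathcal M=\{1,\dots,s\}$.

**(A3)** For every $\beta\ne0$, $P(\Delta=1,\ T<T',\ \beta^TU>\beta^TU')>0$, where $(U',T')$ is an independent copy of $(U,T)$.

**(A4)** There is $\eta>0$ such that, for each $j\le s$ and a suitable choice of the sign of $U_j$, the function $m_j(t,\delta)=E(U_j\mid T=t,\Delta=\delta)$ satisfies, for $t<t'$,

$$
m_j(t,1)\ge m_j(t',1),\qquad m_j(t,1)\ge m_j(t',0)+\eta .
$$

Condition (A1) combines positivity at the end of the study with a bound on the intensity of censoring relative to failure. Condition (A2) separates the informative predictors from the noise. Condition (A3) excludes a linear score in $U$ that never misorders a comparable pair. Condition (A4) says that each informative predictor is larger on average in those who fail earlier. Neither proportional hazards nor independent censoring is required.

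**Remark 1** Conditions (A1), (A3) and (A4) hold in the following Cox model. The $U_j$ are independent with log-concave densities on bounded intervals, and the hazard is $h_0(t)e^{L}$, where $L=\sum_j\beta_jU_j$ and all $\beta_j>0$. The baseline $h_0$ is bounded away from zero and infinity, and censoring is independent with a bounded hazard before $\tau$.

Only (A4) needs comment. By Efron (1965), $E(U_j\mid L)$ is nondecreasing in $L$, and it is nonconstant because $\operatorname{Cov}(U_j,L)>0$. Conditioning on $(T,\Delta)=(t,\delta)$ tilts the law of $L$ by $\exp\{\delta L-e^L\int_0^th_0\}$. Hence $m_j$ is nonincreasing in $t$ and strictly increasing in $\delta$. Continuity on $[0,\tau]$ gives $\eta$.

We begin with fixed dimension.

**Proposition 1** *Suppose that (A1) holds, that $p$ and the law of $(X,T,\Delta)$ are fixed, and that $X\in[0,1]^p$ has densities bounded away from zero given $\Delta=1$ and given $T=\tau$. If $\mathcal H$ is fixed and embeds continuously in $C^m([0,1]^p)$ for an integer $m\ge1$, then*

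$$
\sup_{\lambda>0}\lambda\|\widehat f\|_{\mathcal H}=O_P\{(\log n/n)^{m/p}\}.
$$

A Gaussian kernel with fixed bandwidth satisfies the embedding for every $m$. If $\lambda$ and the selection threshold are at least fixed powers of $1/n$, the selected set is therefore empty with probability tending to one. The selection consistency stated by Jeong et al. (2024) thus does not extend to the second weight.

Next we use the linear kernel and add noise predictors one at a time to the same sample. Let $d_0$ be the first $d$ for which $\widehat f\ne0$. It does not depend on $\lambda$, since the penalty has zero derivative at $f=0$. Let $d_1$ be the first $d$ for which some $\beta$ is perfectly concordant, meaning that $\beta^TX_i>\beta^TX_k$ whenever $i\prec k$. Both numbers are capped at $n$.

**Proposition 2** *Suppose that (A1)–(A3) hold and the kernel is linear. There is $c_0>0$ such that, with probability tending to one:*

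*(i) $c_0n\le d_0\le d_1$;*

*(ii) $\widehat f\equiv0$ for all $\lambda$ if $d<d_0$, and $\widehat f\not\equiv0$ for all $\lambda$ if $d\ge d_0$;*

*(iii) the Cox partial likelihood has a finite maximizer exactly when $d<d_1$.*

*Moreover,*

$$
E(d_1-d_0)=(2+o(1))\log n.\tag{2}
$$

Thus the linear machine is nonzero and the Cox estimator exists simultaneously for only about $2\log n$ values of $p$, on average. Below this range all gradients are exactly zero, so neither tuning nor ranking can help. Above it the training data can be ordered without error.

Finally we consider $p\gg n$. Dividing the squared distance by $p$ in the Gaussian kernel is our reading of the scale choice in Section 3 of Jeong et al. (2024).

**Proposition 3** *Suppose that (A1) and (A2) hold, $\lambda$ is fixed, and $K(x,x')$ is $x^Tx'/p$ or $\exp(-|x-x'|^2/p)$.*

*(i) If (A4) holds and $n\log^2n\ll p\ll n^2/\log n$, then $P\{\widehat{\mathcal M}(s)=\mathcal M\}\to1$.*

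*(ii) If $p\gg n^2/\log n$, then $P\{\widehat{\mathcal M}(n)\cap\mathcal M=\emptyset\}\to1$.*

*In both cases, if $\lambda\ge1$, then $|a-e_1|\to0$ in probability.*

The last statement says that, for $\lambda\ge1$, the coefficient vector is essentially the indicator of the first subject to fail. The proof shows why selection can succeed nonetheless. The noise predictors create chance correlations of order $p^{-1/2}$ between subjects, and the machine offsets them with small coefficients that are negative on the censored subjects. These add a term of order $n/\sqrt p$ to the rescaled gradient of each informative predictor. The largest rescaled noise gradients are of order $\sqrt{\log n}$, and the two orders meet at $p\asymp n^2/\log n$.

## 3 Discussion

Under the conditions above, the inverse probability weighted SVHM depends on irrelevant predictors for its success. With the linear kernel and a fixed penalty it selects nothing when they are few, selects correctly in an intermediate range, and misses every informative predictor when they are very many.

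The collapse to zero is specific to this weight. With the weight of Wang et al. (2016), the only full flow in the sense of the Appendix fills every arc, and its net outflow is the vector of null martingale residuals. By the argument of Lemma 1, the linear fit is then zero only if all log-rank scores vanish. This event has probability zero once there is a Gaussian predictor and a comparable pair. The same is true, with weighted log-rank scores, if the inverse probability multiplies both of the original class weights. That is a simple way to use the inverse probability without the collapse.

The results are asymptotic, and no numerical study is reported. They do not contradict the simulations of Jeong et al. (2024), where $n\le100$ and $p\ge50$. Their lung cancer data have $p=7129$ and $n^2/\log n\approx1660$, which suggests caution, although correlated genes do not satisfy (A2). Proposition 1 bounds the gradients but does not determine their order. Proposition 3 does not cover a vanishing penalty or dimensions between the orders $n$ and $n\log^2n$. These cases remain open.

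## Appendix: Proofs

Constants $C$ and $c_0>0$ do not depend on $n$ and may change from line to line, and $n$ is taken large. The matrices $\mathbf X,\mathbf U,\mathbf Z$ have one row per subject, and $\mathbf K$ is the kernel matrix.

### A.1 Preliminary lemmas

Let $N$ be the number of survivors. For a fixed integer $W$ and $\ell=\lceil C\log n\rceil$, the following events have probability $1-O(n^{-2})$.

**(E1)** $N\ge n/W$ and $q\ge n/W$.

**(E2)** Among the subjects with $T<\tau$, ordered by time, no $\ell$ consecutive ones are censored.

**(E3)** Under (A2) and (A3), there is a set $\mathcal D$ of disjoint pairs $i\prec k$, not involving subject 1, such that $\sum_{\mathcal D}[\beta^T(U_i-U_k)]_+\ge\nu n|\beta|$ for all $\beta$, with a fixed $\nu>0$.

Hoeffding's inequality gives (E1). Given the times, the indicators $\Delta_i$ are independent, so (E2) fails with probability at most $n(1-\pi_0)^\ell$. For (E3), pair the subjects before relabeling, and keep a pair if its first member is a failure observed before its second member. The summands are independent, bounded and Lipschitz in $\beta$ on the unit sphere. Their mean is continuous and positive there by (A3). Hoeffding's inequality and a finite net give the bound, and deleting one pair costs at most $2R|\beta|$.

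We work on these events. Since $\log w_i\le\sum_{r=N+1}^n1/r\le\log W$, setting $w_i=1$ for $i\le0$ gives

$$
1\le w_i\le W,\qquad 0\le w_i-w_{i-1}\le\omega:=W^2\ell/n .
$$

A *flow* is an array $(\alpha_{ik})_{i\prec k}$ with $0\le\alpha_{ik}\le1$ and $\sum_k\alpha_{ik}\le w_i$. Its net outflow is $\sum\alpha_{ik}(e_i-e_k)$. The flow is *full* if $\sum_k\alpha_{ik}=w_i$ for every $i\le q$. Let $\mathcal P$ be the polytope of net outflows of full flows, which is nonempty because $N\ge W$.

**Lemma 1** *We have $\widehat f=\lambda^{-1}\sum_ia_iK(X_i,\cdot)$, where $a$ is the net outflow of a flow $\alpha$ maximizing $2\sum\alpha_{ik}-a^T\mathbf Ka/(2\lambda)$. Put $u=\mathbf Ka/\lambda$.*

*(a) The flow $\alpha$ maximizes $\sum\alpha_{ik}(2-u_i+u_k)$ among all flows, with $u$ held fixed.*

*(b) For every $c\in\mathcal P$, $\lambda\|\widehat f\|_{\mathcal H}^2\le\langle c,u\rangle$. Also, $\widehat f=0$ if and only if $\sum_ic_iK(X_i,\cdot)=0$ for some $c\in\mathcal P$.*

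*(c) Let $S=\{i:u_i>x\}$ and $n_i=\#\{k\in S:i\prec k\}$. A failure $i\notin S$ sends exactly $\min(w_i,n_i)$ into $S$. A failure $i\in S$ sends at most $[w_i-n_i]_+$ out of $S$.*

*Proof* Write each hinge in (1) as a maximum over a multiplier. Minimizing over $\mu_i$ forces the multiplier of the first hinge to equal $\sum_k\alpha_{ik}$. The loss becomes $\max_\alpha\sum\alpha_{ik}\{2-f(X_i)+f(X_k)\}$, and the saddle point conditions give the representation and (a).

Full flows have the largest total mass, and $\lambda\|\widehat f\|_{\mathcal H}^2=\langle a,u\rangle$. Comparing $\alpha$ with a full flow in (a) therefore gives the inequality in (b), and with it the "if" statement. If $\widehat f=0$, then (a) forces $\alpha$ to be full, and we take $c=a$.

For (c), arcs from $i$ into $S$ have strictly larger gains $2-u_i+u_k$ than the other arcs from $i$, so they are filled first. Their gains are positive when $i\notin S$. ∎

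Let $B$ be the cone generated by the vectors $e_i-e_k$ with $i\prec k$. Every $b\in B$ has a representation

$$
b=\sum_{i\prec k}\theta_{ik}(e_i-e_k),\qquad\theta_{ik}\ge0,\qquad\sum_k\theta_{ik}=[b_i]_+ .\tag{3}
$$

Indeed, $\prec$ is transitive, so in a representation minimizing $\sum\theta_{ik}$ no subject both sends and receives.

The next lemma describes the cancellation between consecutive classification problems.

**Lemma 2** *There is $c\in\mathcal P$ that is nonnegative on the failures, constant on the survivors and zero elsewhere, with $\|c\|_1\le2W^2$ and $|c-e_1|=O(\sqrt\omega)$. Moreover, $c+b\in\mathcal P$ whenever $b\in B$, $b_1=0$ and $\max_ib_i\le1-\omega$.*

*Proof* Spread the mass $w_i$ of failure $i$ uniformly over the interval $[i,i+w_i]$. Send the part in $[l-1,l]$ to failure $l\le q$, and divide the part beyond $q$ equally among the survivors. This is a full flow. Let $c$ be its net outflow.

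We have $c_1=w_1$. A failure $l\ge2$ receives

$$
\sum_{r=1}^W\min\{1,[w_{l-r}-r+1]_+\}\in[w_{l-W},w_l].
$$

Hence $0\le c_l\le w_l-w_{l-W}\le W\omega$, and telescoping gives $\sum_{l\le q}c_l\le W^2$. Each survivor has $-W^2/N\le c_k\le0$. These bounds give both norm estimates.

Call the mass of failure $i$ in $[i+w_i-1,\,i+w_i]$ *mobile*. These unit intervals cover $[1,q]$ except for gaps of length at most $\omega$, and a unit cell overlaps at most one gap. Each failure $l\ge2$ therefore receives mobile mass at least $1-\omega$.

Given $b$ as in (3), divert an amount $\theta_{lk}$ of the mobile mass arriving at $l$ to $k$. This is possible because $b_1=0$ and $[b_l]_+\le1-\omega$. The outflows are unchanged, and the net outflow becomes $c+b$.

It remains to check the capacities. If the non-mobile mass of $i$ reaches the survivors, its mobile mass lies beyond $q$ and is not diverted. Otherwise, diverted mass from $i$ lands strictly after every recipient of its non-mobile mass. The arcs used by the diverted mass then carry only mobile mass, whose total is one. ∎

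### A.2 Proof of Proposition 1

Partition the cube into congruent subcubes of diameter $h\asymp(\log n/n)^{1/p}$, with a sufficiently large constant. With probability tending to one, each subcube contains a survivor and more than $4W^2$ failures.

Let $D=\max\widehat f-\min\widehat f$ and $D'=\max|\nabla\widehat f|$. Choose a set $I$ of $4W^2$ failures, other than subject 1, in a subcube where $\widehat f$ attains its minimum. Choose a survivor $k$ in a subcube where it attains its maximum, and put $b=\frac12\sum_{i\in I}(e_i-e_k)$. Lemmas 1(b) and 2 give

$$
0\le\langle c+b,u\rangle\le W^2D-2W^2(D-2hD'),
$$

so $D\le4hD'$.

The interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/m}\|g\|_{C^m}^{1/m}$ (Nirenberg, 1959), applied to $g=\widehat f-\min\widehat f$, now yields $D\le Ch^m\|\widehat f\|_{\mathcal H}$. Finally, $\lambda\|\widehat f\|_{\mathcal H}^2\le\langle c,u\rangle\le W^2D$. All of this holds simultaneously for every $\lambda$. ∎

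### A.3 Proof of Proposition 2

Condition on $\mathbf U$ and the outcomes. All estimates below are uniform over (E1)–(E3).

**Step 1: Reduction to two cones.** Let

$$
Q_0=\operatorname{cone}(\mathcal P)\cap\ker\mathbf U^T\ \subset\ Q_1=B\cap\ker\mathbf U^T .
$$

The vector $(-T_i)_i$ has positive inner product with every generator of $B$, so neither cone contains a line. Step 4 shows that $Q_0\ne\{0\}$.

Since $0\notin\mathcal P$, Lemma 1(b) shows that $\widehat f=0$ exactly when $Q_0\cap\ker\mathbf Z^T\ne\{0\}$. By Gordan's theorem, a perfectly concordant $\beta$ exists exactly when $Q_1\cap\ker\mathbf Z^T=\{0\}$. This proves (ii) and $d_0\le d_1$.

For (iii), note that (E3) gives $\mathbf U^TB=\mathbb R^s$. Almost surely, $\mathbf Z^T$ has maximal rank on the span of each face of $Q_1$. If $d<d_1$, its kernel contains a nonzero point in the relative interior of some face. It is then not injective on the span of that face, hence surjective on it, and so $\mathbf Z^TQ_1=\mathbb R^d$. It follows that $\mathbf X^TB=\mathbb R^p$, so every nonzero $\beta$ strictly misorders a comparable pair. The concave log partial likelihood then tends to $-\infty$ along every ray and attains its maximum. If $d\ge d_1$, the partial likelihood has supremum one, which is not attained.

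We use standard facts of conic integral geometry, in the form given by Götze et al. (2019, Eqs. 18, 20 and 24) and Amelunxen et al. (2014, Proposition 2.4). Let $Q\subset\mathbb R^n$ be a closed convex cone that is not a subspace, let $v_k$ be its intrinsic volumes, and let $G\sim N(0,I_n)$. Then

$$
P(Q\cap\ker\mathbf Z^T\ne\{0\})=2(v_{d+1}+v_{d+3}+\cdots),\qquad v_1+v_3+\cdots=\tfrac12,
$$

$$
\delta(Q):=\sum_kkv_k=E|\operatorname{Proj}_QG|^2=n-E\operatorname{dist}^2(G,Q).
$$

Summing the first identity over $d\ge0$ shows that the first $d$ with trivial intersection has mean $\delta(Q)+\frac12$. Conditionally, therefore,

$$
E(d_1-d_0)=\delta(Q_1)-\delta(Q_0)=E\{\operatorname{dist}^2(G,Q_0)-\operatorname{dist}^2(G,Q_1)\}.\tag{4}
$$

**Step 2: The projection onto $Q_1$.** Let $b=\operatorname{Proj}_{Q_1}G$, represented as in (3). Moreau's decomposition and the formula for the polar of an intersection of polyhedral cones give

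$$
G=b+g+\mathbf U\beta,\qquad g_i\le g_k\ \text{ for }i\prec k,\qquad\langle b,g\rangle=0 .
$$

In particular, $\theta_{ik}>0$ implies $g_i=g_k$.

The vector $z=G-b$ satisfies $|z|\le|G|$, and $\beta^T(U_k-U_i)\le|z_i|+|z_k|$ for $i\prec k$. Applying (E3) to $-\beta$ gives $\nu n|\beta|\le\sqrt n\,|G|$. Thus, with $\zeta=C|G|/\sqrt n$,

$$
\|\mathbf U\beta\|_\infty\le\zeta,\qquad|g|\le\zeta\sqrt n .
$$

Put $\Gamma=\zeta+\max_{i\le q}|g_i|$. We claim that

$$
|b_i-G_i|\le\Gamma\quad(i\le q),\qquad E\Gamma^2=O(\log\log n).\tag{5}
$$

The first assertion is immediate. For the second, $g_1\le\dots\le g_q$, and comparison with the survivors gives $g_q\le|g|/\sqrt N\le C\zeta$. It remains to bound $g_1$.

Let $S=\{k:T_k\ge T_1,\ g_k=g_1\}$. No arc with $\theta_{ik}>0$ enters or leaves $S$, so $\sum_Sb_k=0$. Hence $|g_1|\le|\bar G_S|+\zeta$, where $\bar G_S$ is the average of $G$ over $S$.

List the subjects in time order, starting from subject 1. If $S$ contains $l$ failures, they are $1,\dots,l$. If $l<q$, all members of $S$ precede failure $l+1$. By (E2), or by (E1) when $l=q$, the set $S$ lies among the first $\ell|S|$ entries of the list.

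Let $M$ be the largest average of $e^{G_k^2/8}$ over an initial segment of the list. Doob's $L^2$ inequality for reverse martingales gives $EM\le3$. Jensen's inequality gives $\bar G_S^2\le8\log(\ell M)$, and then $E\bar G_S^2\le8\log(3\ell)$. This proves (5).

We also have $b_i-b_k\ge G_i-G_k-2\zeta$ for $i\prec k$. The set $\mathcal D$ contains at least $\nu n/(2R)$ disjoint pairs, and $\zeta$ is bounded by a constant with probability tending to one. Consequently,

$$
\delta(Q_1)=E|b|^2\ge\tfrac12E\sum_{\mathcal D}[G_i-G_k-2\zeta]_+^2\ge c_0n.\tag{6}
$$

**Step 3: Lower bound.** Put $\rho=\sqrt{2\log n}$ and fix $\varepsilon\in(0,1/5)$. The failures $i\le n/\log^2n$ have $w_i=1+o(1)$. By (5) and the Gaussian tail estimate, with probability tending to one, $b_1\le\varepsilon\rho$ and at least $\varepsilon^{-2}$ of these failures have $b_i\ge(1-2\varepsilon)\rho$.

Any $y\in Q_0$ is $t$ times a point of $\mathcal P$ for some $t\ge0$, so $y_1\ge t$ and $y_i\le tw_i$. If $t\ge(1-4\varepsilon)\rho$, then $y_1-b_1\ge(1-5\varepsilon)\rho$. Otherwise $b_i-y_i\ge\varepsilon\rho$ for at least $\varepsilon^{-2}$ indices. In both cases $|y-b|\ge(1-5\varepsilon)\rho$.

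Since $y\in Q_1$, we have $|G-y|^2\ge|G-b|^2+|y-b|^2$. The integrand in (4) is nonnegative and $\varepsilon$ is arbitrary, so (4) is at least $(2-o(1))\log n$.

**Step 4: Upper bound.** Put $t=(1+n^{-1/2})(\|G\|_\infty+\Gamma)$. Obtain $b'$ from (3) by deleting the arcs that leave subject 1. Then

$$
b_1'=0,\qquad b_i'\le[b_i]_+\le\frac t{1+n^{-1/2}},\qquad\|b'-b\|_1=2b_1,\qquad\langle g,b'-b\rangle=0 .
$$

The vector $\mathbf U^T(tc+b')=\mathbf U^T(tc+b'-b)$ has norm at most $Ct$. By (E3) and a comparison of support functions, the set $\sum_{\mathcal D}[0,1]\,(U_i-U_k)$ contains the ball of radius $\nu n$. Hence there is $r=\sum_{\mathcal D}\theta'_{ik}(e_i-e_k)$ with $0\le\theta'_{ik}\le Ct/n$ such that

$$
y=tc+b'+r\in\ker\mathbf U^T .
$$

The vector $(b'+r)/t$ belongs to $B$, has first coordinate zero, and has all coordinates at most $(1+n^{-1/2})^{-1}+C/n\le1-\omega$. Lemma 2 shows that $y$ is a nonzero point of $Q_0$. Since $y-b\in\ker\mathbf U^T$,

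$$
|G-y|^2-|G-b|^2=|y-b|^2-2\langle g,tc+r\rangle .
$$

The terms on the right satisfy

$$
|y-b|\le(1+o(1))t+2(|G_1|+\Gamma),\qquad|\langle g,r\rangle|\le Ct\zeta,
$$

$$
|\langle g,c\rangle|\le W^2\big(\Gamma+|g|/\sqrt N\big)\le C\Gamma .
$$

Now $E\|G\|_\infty^2\le(2+o(1))\log n$. By (5) and the Cauchy–Schwarz inequality, (4) is at most $(2+o(1))\log n$. The complement of (E1)–(E3) contributes $O(1/n)$ to the unconditional mean, which proves (2).

Finally, (4) and (6) give $\delta(Q_0)\ge c_0n$. Theorem I of Amelunxen et al. (2014) states that $Q\cap\ker\mathbf Z^T\ne\{0\}$ with probability at least $1-\varepsilon$ if $\delta(Q)\ge d+\sqrt{8n\log(4/\varepsilon)}$. This completes (i). ∎

### A.4 Proof of Proposition 3

In both cases $p\gg n\log^2n$. We linearize the kernel matrix as in El Karoui (2010), and later remove one predictor at a time as in El Karoui et al. (2013).

**Step 1: Linearization.** Put $H=\mathbf Z\mathbf Z^T/d-I$ and $\Pi=I-\mathbf 1\mathbf 1^T/n$. Standard Gaussian bounds give $\|H\|_{\rm op}=O_P(\sqrt{n/p})$ and $\max|H_{il}|=O_P(\sqrt{\log n/p})$. Set $(\kappa,\kappa')=(1,1)$ for the linear kernel and $(1-e^{-2},2e^{-2})$ for the Gaussian kernel. For the latter, uniformly in $i$ and $l$,

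$$
\mathbf K_{il}=\kappa\,1\{i=l\}+e^{-2}(1-H_{ii}-H_{ll}+2H_{il})+O_P(\log n/p).
$$

For both kernels it follows that

$$
\Pi\mathbf K\Pi=\Pi(\kappa I+\kappa'H)\Pi+\mathbf R,\qquad\|\mathbf R\|_{\rm op}=O_P(n\log n/p).\tag{7}
$$

Let $a'$ solve the dual problem of Lemma 1 with another positive semidefinite matrix $\mathbf K'$. Adding the two optimality inequalities in Lemma 1(a) gives $\langle\mathbf Ka-\mathbf K'a',a-a'\rangle\le0$. Net outflows sum to zero, and by (7), $\Pi\mathbf K\Pi\succeq\kappa\Pi/2$ with probability tending to one. On that event,

$$
|a-a'|\le(2/\kappa)\,\|\Pi(\mathbf K-\mathbf K')\Pi\|_{\rm op}\,|a'|.\tag{8}
$$

**Step 2: The leading term.** Let $a^0$ be the solution for $\mathbf K'=\kappa I$. It depends only on the outcomes, and its fitted vector is $\kappa a^0/\lambda$.

Apply Lemma 1(c) with $S=\{i:a_i^0>0\}$. In any full flow, a failure outside $S$ sends at most $\min(w_i,n_i)$ into $S$, and a failure in $S$ sends at least $[w_i-n_i]_+$ out of $S$. Hence $\sum_Sa_i^0\le\sum_Sc_i\le W^2$.

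If failure 1 sends its full weight, then $a_1^0=w_1\ge1$. Otherwise some arc $(1,k)$ is below capacity. Lemma 1(a) then gives $a_1^0-a_k^0\ge2\lambda/\kappa$, so $|a^0|\ge\sqrt2\lambda$. Together with (7) and (8), this shows that

$$
\|a^0\|_1\le2W^2,\qquad|a^0|\ge\min(1,\lambda),\qquad|a-a^0|=O_P(\sqrt{n/p}).\tag{9}
$$

Comparing dual objective values also gives $|a^0|\le|c|=1+o(1)$. If $\lambda\ge1$, failure 1 must therefore send its full weight, and $|a^0-e_1|\to0$. This proves the last assertion of the proposition.

**Step 3: The gradients.** Let $\mathbf x_j$ be column $j$ of $\mathbf X$, and put $V_j=\lambda p\|\partial_j\widehat f\|_n/\kappa'$. For the linear kernel, $V_j=|\langle a,\mathbf x_j\rangle|$. For the Gaussian kernel,

$$
\partial_j\widehat f(X_l)=\frac2{\lambda p}\sum_ia_i(X_{ij}-X_{lj})\mathbf K_{il}.
$$

The term $i=l$ vanishes, and $\sum_ia_i=0$. Replacing $\mathbf K_{il}$ by $e^{-2}$ changes $V_j$ by at most $C|a||\mathbf x_j|\max_{i\ne l}|\mathbf K_{il}-e^{-2}|$. Thus, for both kernels and uniformly over the columns with $|\mathbf x_j|\le C\sqrt n$,

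$$
V_j=|\langle a,\mathbf x_j\rangle|+o_P(1).\tag{10}
$$

With probability tending to one, these columns include the informative ones and the first $\min(d,n^2)$ noise columns.

**Step 4: Proof of (ii).** Here $n/\sqrt p\ll\sqrt{\log n}$. By (9) and (10), the columns just listed satisfy, uniformly,

$$
V_j=|\langle a^0,\mathbf x_j\rangle|+o_P(\sqrt{\log n}).
$$

For $j\le s$ the first term is at most $2W^2R$. For the noise columns, the inner products are independent $N(0,|a^0|^2)$ variables given the outcomes. Among the first $\lceil n^{3/2}\rceil$ of them, the number exceeding $|a^0|\sqrt{(\log n)/2}$ is binomial with mean at least $c_0n^{5/4}/\sqrt{\log n}$. With probability tending to one, more than $n$ noise predictors therefore outrank all informative predictors.

**Step 5: The flow into the censored subjects.** From now on $p\ll n^2/\log n$. Let

$$
F=\sum_{i\le q}a_i=\sum_{k>q}|a_k|
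$$

be the total flow received by the censored subjects. We show that, with probability tending to one,

$$
F\ge c_0n/\sqrt p.\tag{11}
$$

Condition on the outcomes, and put $v=a^0/|a^0|$ and $\sigma=\kappa'|a^0|/\sqrt d$. By (9), $\sigma\asymp p^{-1/2}$, so $\sigma n\to\infty$. The vector $y=\mathbf Z^Tv$ is standard Gaussian and independent of $(I-vv^T)\mathbf Z$. Hence, possibly after enlarging the probability space, there is $G\sim N(0,I_n)$ such that

$$
Hv=(|y|^2/d-1)\,v+(|y|/d)(I-vv^T)G .
$$

Combining this with (7) and (9) gives, for some scalar $x$,

$$
\lambda u-x\mathbf 1=\kappa a+\sigma G+\xi,\qquad|\xi|=o_P(\sigma\sqrt n).\tag{12}
$$

In particular $\|\xi\|_1=o_P(\sigma n)$. Let $S=\{i:\lambda u_i-x>\sigma\}$.

Suppose first that $S$ contains fewer than $W$ survivors. For every other survivor, (12) and $a_k\le0$ give $\kappa|a_k|\ge\sigma[G_k-1]_+-|\xi_k|$. Summing over them gives $\kappa F\ge c_0\sigma n-o_P(\sigma n)$, since each of the omitted terms is $O_P(\sigma\sqrt{\log n})$.

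Suppose instead that $S$ contains at least $W$ survivors, and let $I$ be the set of failures outside $S$. By Lemma 1(c), no flow leaves $S$, and each $i\in I$ sends $w_i\ge1$ into $S$. Hence

$$
\#I\le-\sum_Sa_i\le\sqrt n\,|a|=O_P(\sqrt n).
$$

By (9) and the Cauchy–Schwarz inequality, $\sum_I|a_i|=o_P(\sigma n)$ and $\sum_I|G_i|=o_P(n)$. Every failure in $S$ satisfies $\kappa a_i\ge\sigma-\sigma G_i-|\xi_i|$, and $\sum_{i\le q}G_i=O_P(\sqrt n)$. Summing gives $\kappa F\ge\sigma q-o_P(\sigma n)$. This proves (11) in both cases.

**Step 6: Proof of (i).** For a noise predictor $j$, let $a^{(j)}$ be the solution with that predictor removed from the kernel. For $j\le s$, remove all $s$ informative predictors. Keep the divisor $p$ in both cases. Since $p\le n^2$, each kernel entry changes by $O_P(\log n/p)$, uniformly in $j$. By (8),

$$
\max_j|a^{(j)}|=O_P(1),\qquad\sqrt n\,\max_j|a-a^{(j)}|=O_P(n^{3/2}\log n/p)=o_P(n/\sqrt p).\tag{13}
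$$

A noise column $\mathbf x_j$ is independent of $a^{(j)}$. A Gaussian union bound, together with (10) and (13), gives

$$
\max_{j>s}V_j=O_P(\sqrt{\log n})+o_P(n/\sqrt p)=o_P(n/\sqrt p).
$$

For $j\le s$, put $\mathbf m_j=(m_j(T_i,\Delta_i))_i$. Given the outcomes and $\mathbf Z$, the entries of $\mathbf x_j-\mathbf m_j$ are independent, bounded and centered. Thus $\langle a^{(j)},\mathbf x_j-\mathbf m_j\rangle=O_P(1)$, and (13) gives $\langle a,\mathbf x_j-\mathbf m_j\rangle=o_P(n/\sqrt p)$. By (A4),

$$
\langle a,\mathbf m_j\rangle=\sum_{i\prec k}\alpha_{ik}\{m_j(T_i,1)-m_j(T_k,\Delta_k)\}\ge\eta F .
$$

By (10) and (11), $\min_{j\le s}V_j\ge c_0n/\sqrt p$ with probability tending to one, which proves (i). ∎
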